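# Iterative Updating of Model Error for Nonlinear Problems: Convergence and Sharp Rates Uniform in the Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvetti, Dunlop, Somersalo and Stuart compensate for an inexpensive forward model in Bayesian inversion by repeatedly updating the distribution of the model error. They proved geometric convergence for linear models, Gaussian distributions and small model error. We remove all three restrictions. For Gaussian noise and data generated by the accurate model, we then bound the convergence rate and the error of the limit, uniformly over priors and nonlinear models. The bounds depend only on the data dimension $J$, a failure probability $p$, and a number $L\ge1$ measuring the model error. With $n=J\log(2L)+\log(1/p)$, the rate is at most $1-e^{-CL(L-1)n}$, and the limit has mean square error at most $CL^2n$ in data space, measured in units of the noise. For all large $L$, both bounds are optimal up to the absolute constant $C$. If the model error is a contraction relative to the approximate model, then $L$ does not depend on the noise level $\gamma$, and under a tail condition $O(\log(1/\gamma))$ iterations give accuracy $O(\gamma)$. We also determine the exact worst-case rate in the linear Gaussian case.

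## 1. Introduction

An accurate forward model is often too expensive for use inside a sampling method. When a cheaper model replaces it, the difference between the two acts as a second source of noise, whose distribution depends on the unknown. One may therefore alternate between estimating the unknown and re-estimating the distribution of this noise. Three questions arise:

1. Does the alternation converge?
2. How many steps does it need, particularly when the data are very accurate?
3. Is its limit close to the truth?

This article answers them for nonlinear models and general priors.

### 1.1. Background

Let $b=F(u)+\varepsilon$ be the data, $f$ an approximation of $F$, and $M=F-f$ the model error. The enhanced error model of Kaipio and Somersalo [14] treats $M(u)$ as independent noise, with the distribution induced by the prior. Building on [7], Calvetti, Dunlop, Somersalo and Stuart [6] replace the prior in this construction by the latest approximate posterior, and repeat.

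Their main convergence result [6, Propositions 3.2 and 3.3] concerns linear models, Gaussian distributions and finite-dimensional data. If the model error is scaled by $\delta<1/\beta$, for a problem-dependent constant $\beta$, then the means converge like $(\beta\delta)^\ell$ and the covariances like $(\beta\delta)^{2\ell}$. Without smallness, they obtain convergence of the covariances in finite dimensions, with no rate. For nonlinear models, convergence in $\ell$ and improved accuracy are shown only numerically.

Casfor et al. [8] solve the same fixed point equation with transport maps. They explain its accuracy by a linearization that presupposes concentration of the solution. Arjas, Sillanpää and Hauptmann [1] study a deterministic analogue, using a contraction hypothesis when the approximate model is fixed. Schneider and Helin [19] select a Gaussian error model by minimizing an expected information loss. We know of no earlier convergence theorem for the nonlinear iteration of [6].

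Several general theories are relevant. Riccati maps contract natural metrics on positive operators [5, 16, 17], and the covariance estimate in Section 3 is close to those results. Positive integral operators are governed by the theorems of Jentzsch [18] and Birkhoff [4]. On unbounded spaces, their iterates can be studied with Lyapunov functions and local minorization [2, 11, 12, 15, 20]. Applied directly here, these results give constants that depend on the prior and the noise level. Our main task is to remove that dependence.

### 1.2. Our Contribution

- In the linear Gaussian case we obtain the exact worst-case rate for model error of any size, with no restriction on either dimension (Proposition 3.2).
- We observe that the general iteration is a power method. Jentzsch's theorem then gives geometric convergence for every prior, all measurable models and every bounded positive noise density (Proposition 4.1).
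- Our main result, Proposition 4.2, bounds the rate, the length of the initial transient, and the errors of the iterates and their limit. It needs no smoothness of the models and no regularity of the prior.
- We prove matching lower bounds for the rate and for the error of the limit (Proposition 5.1). We also identify the exact threshold at which uniformity in the noise level is lost (Remark 5.3).

### 1.3. Outline

Section 2 describes the algorithm and the assumptions. Section 3 treats linear Gaussian problems, and Section 4, which is independent of it, treats the general case. Lower bounds are constructed in Section 5, and Section 6 concludes.

## 2. Problem Formulation

We first specify the models, and then write the algorithm in operator form. We use the notation $\nu(\varphi)=\int\varphi\,d\nu$, $\;d_{\rm TV}(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$ and $|y|_\Gamma=|\Gamma^{-1/2}y|$.

### 2.1. Accurate vs. Approximate Model

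Convergence requires only the following.

**Assumptions 2.1.**

(i) The prior $\mu_0$ is a probability measure on a measurable space $X$.

(ii) The maps $F,f:X\to\mathbb R^J$ are measurable, and $M=F-f$.

(iii) The noise density $\pi_{\rm noise}$ is bounded and everywhere positive.

For quantitative bounds we must measure the model error. We allow one part controlled by the approximate model and another controlled by the prior.

**Assumptions 2.2.** Assumptions 2.1 hold with noise $\mathcal N(0,\Gamma)$, where $\Gamma>0$. There are $\eta\in[0,1)$, $\delta\ge0$ and a measurable $s:X\to[0,\infty)$ with $\mu_0(e^{s^2})\le2$, such that for all $u,v\in X$,
$$
|M(u)-M(v)|_\Gamma\le\eta\,|f(u)-f(v)|_\Gamma+\delta\big(s(u)+s(v)\big). \tag{1}
$$

We set
$$
L=\frac{1+\delta}{1-\eta}.
$$
For $\delta=0$, condition (1) resembles the tangential cone condition of [13].

**Example 2.3 (Lipschitz Error).** Let $\mu_0$ be Gaussian on a separable Banach space, let $M$ be Lipschitz, and let $f$ be arbitrary. By Fernique's theorem, Assumptions 2.2 hold with $\eta=0$ and $s=|M(\cdot)-M(0)|_\Gamma/\delta$, for some finite $\delta$. Scaling $M$ scales $\delta$ by the same factor. This includes the linear Gaussian problems of [6], with model error of any size.

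**Example 2.4 (Coarse Mesh).** Let $X$ be a subset of a normed space on which $|F(u)-F(v)|\ge c_F\|u-v\|$. Suppose the discretization error $M$ has Lipschitz constant $c_M<c_F/2$. For $\Gamma=\gamma^2I$, condition (1) holds with $\delta=0$ and $\eta=c_M/(c_F-c_M)$. Thus $L$ is independent of $\gamma$, although the model error may be arbitrarily large compared with the noise.

### 2.2. The Iterative Algorithm

Define
$$
K(z,u)=\pi_{\rm noise}\big(b-f(u)-M(z)\big),\qquad Q\varphi(z)=\int_XK(z,u)\varphi(u)\,\mu_0(du).
$$
The algorithm of [6] starts at the prior and sets
$$
\mu_{\ell+1}=\Phi\mu_\ell,\qquad (\Phi\nu)(\varphi)=\frac{\nu(Q\varphi)}{\nu(Q1)}. \tag{2}
$$
Equivalently, $\Phi^m\nu$ is the law of $z_m$ under the path measure
$$
\mathbb P^\nu_m(dz_0,\dots,dz_m)=\frac{\nu(dz_0)}{\nu(Q^m1)}\prod_{k=1}^mK(z_{k-1},z_k)\,\mu_0(dz_k). \tag{3}
$$

## 3. The Linear Gaussian Case

Here $f=\mathsf A$ and $M=\mathsf M$ are linear, the prior is $\mathcal N(m_0,\mathsf C_0)$, and the noise is $\mathcal N(0,\Gamma)$. Subsection 3.1 normalizes the recursion, and Subsection 3.2 determines its rate.

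### 3.1. Evolution of the Posterior Distribution

**Assumptions 3.1.** The spaces $X,Y$ are real separable Hilbert spaces, $b\in Y$, and $\mathsf A,\mathsf M:X\to Y$ are bounded. The operator $\mathsf C_0\ge0$ is trace-class, and $\Gamma>0$ is bounded with bounded inverse.

The means and covariances evolve according to [6, Section 3.1]:
$$
\mathsf C_{\ell+1}=\mathsf C_0-\mathsf K(\mathsf C_\ell)\mathsf A\mathsf C_0,\qquad
m_{\ell+1}=m_0+\mathsf K(\mathsf C_\ell)(b-\mathsf Am_0-\mathsf Mm_\ell), \tag{4}
$$
where $\mathsf K(\mathsf C)=\mathsf C_0\mathsf A^*(\Gamma+\mathsf M\mathsf C\mathsf M^*+\mathsf A\mathsf C_0\mathsf A^*)^{-1}$. Put
$$
\hat A=\Gamma^{-1/2}\mathsf A\mathsf C_0^{1/2},\qquad \hat M=\Gamma^{-1/2}\mathsf M\mathsf C_0^{1/2},\qquad d=\Gamma^{-1/2}(b-\mathsf Am_0-\mathsf Mm_0).
$$
For $0\le P\le I$, let $S(P)=(I+\hat MP\hat M^*)^{-1}$ and $\Sigma(P)=S(P)^{-1}+\hat A\hat A^*$. Using the Woodbury identity, define
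$$
\begin{aligned}
\Psi(P)&=I-\hat A^*\Sigma(P)^{-1}\hat A=(I+\hat A^*S(P)\hat A)^{-1},\\
H(P)&=-\hat A^*\Sigma(P)^{-1}\hat M=-\Psi(P)\hat A^*S(P)\hat M .
\end{aligned}
$$
Then $\mathsf C_\ell=\mathsf C_0^{1/2}P_\ell\mathsf C_0^{1/2}$ and $m_\ell=m_0+\mathsf C_0^{1/2}\xi_\ell$, where $P_0=I$, $\xi_0=0$ and
$$
P_{\ell+1}=\Psi(P_\ell),\qquad \xi_{\ell+1}=\hat A^*\Sigma(P_\ell)^{-1}(d-\hat M\xi_\ell). \tag{5}
$$

### 3.2. Convergence for Model Error of Any Size

**Proposition 3.2.** *Let Assumptions 3.1 hold, and set*
$$
\tau=\min\{\|\hat A\|,\|\hat M\|\},\qquad \rho_\tau=\frac{\tau}{1+\sqrt{1+\tau^2}}<1.
$$
*Then (4) has exactly one fixed point $(m,\mathsf C)$ with $\mathsf C\ge0$. For some $c<\infty$ and all $\ell\ge1$,*
$$
\|m_\ell-m\|\le c\rho_\tau^\ell,\qquad 0\le \mathsf C_\ell-\mathsf C\le c\rho_\tau^{2\ell}\,\mathsf C_0 .
$$
*The estimates also hold with $\rho_\tau$ replaced by any number exceeding the spectral radius of $\mathsf K(\mathsf C)\mathsf M$. For every $\tau>0$ there is a scalar problem in which the errors have the exact orders $\rho_\tau^\ell$ and $\rho_\tau^{2\ell}$.*

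The number $\beta\delta$ of [6] is an upper bound for $\|\mathsf K(\mathsf C)\mathsf M\|$, so the exponential rate obtained here is never worse than theirs.

If $\tau=0$, the iteration is constant from $\ell=1$ on, so we assume $\tau>0$. The proof rests on a bound for the products
$$
\Pi_\ell(P)=H(\Psi^{\ell-1}(P))\cdots H(\Psi(P))H(P),\qquad \Pi_0(P)=I.
$$
We obtain it with exponential weights, in the manner of Combes and Thomas [9].

**Lemma 3.3.** *There is $c<\infty$ such that $\|\Pi_\ell(P)\|\le c\rho_\tau^\ell$ for all $\ell\ge0$ and $0\le P\le I$.*

*Proof.* Suppose first that $\tau=\|\hat M\|$. Fix $v\in X$ and $\ell\ge1$. Within this proof, write $P_k=\Psi^k(P)$, $S_k=S(P_k)$ and $v_k=\Pi_k(P)v$. Starting from $r_{\ell+1}=0$, define backwards
$$
x_k=v_k-P_k\hat M^*r_{k+1}\quad(0\le k\le\ell),\qquad r_k=S_{k-1}(\hat Ax_k+\hat Mv_{k-1})\quad(1\le k\le\ell).
$$
Then $x_\ell=v_\ell$. Multiply the second identity by $S_{k-1}^{-1}$, and the first by $P_k^{-1}=I+\hat A^*S_{k-1}\hat A$. For $1\le k\le\ell$ this gives
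$$
r_k=\hat Ax_k+\hat Mx_{k-1},\qquad x_k+\hat A^*r_k+\hat M^*r_{k+1}=0 .
$$
Let $t>0$ and $y_k=t^{-k}x_k$. Pairing the last equation with $t^{-2k}x_k$ and summing yields
$$
\sum_{k=1}^\ell\Big(\|y_k\|^2+\|\hat Ay_k\|^2+\|\hat My_{k-1}\|^2+(t+t^{-1})\langle\hat Ay_k,\hat My_{k-1}\rangle\Big)=\langle\hat Mx_0,r_1\rangle\le\tau\|v\|\|r_1\|.
$$
The final inequality uses $x_0=v-P\hat M^*r_1$ and $P\ge0$.

For $t=1$ the left side is at least $\|r_1\|^2$. Hence $\|r_1\|\le\tau\|v\|$ and $\|x_0\|\le(1+\tau^2)\|v\|$. For $t=\rho_\tau$ we have $(t+t^{-1})^2/4=1+\tau^{-2}$. Completing the square shows that the $k$th summand is then at least $\|y_k\|^2-\|y_{k-1}\|^2$. Therefore
$$
\rho_\tau^{-2\ell}\|v_\ell\|^2\le\big((1+\tau^2)^2+\tau^2\big)\|v\|^2 .
$$

If $\tau=\|\hat A\|$, let $\Pi'$ denote the products obtained on replacing $(\hat A,\hat M)$ by $(\hat M^*,\hat A^*)$. For this pair the orbit of $S_0$ is $(S_k)$, and the factors are $-S_{k+1}\hat MP_{k+1}\hat A^*$. Thus $\Pi_\ell(P)=-P_\ell\hat A^*\,\Pi'_{\ell-1}(S_0)\,S_0\hat M$, and the first case applies to $\Pi'$. ∎

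*Proof of Proposition 3.2.* The resolvent identity gives $\Psi(P)-\Psi(P')=H(P)(P-P')H(P')^*$, and so
$$
\Psi^\ell(P)-\Psi^\ell(P')=\Pi_\ell(P)(P-P')\Pi_\ell(P')^*. \tag{6}
$$
Take $P=I$ and $P'=P_j$. By Lemma 3.3, $(P_\ell)$ is Cauchy, and its limit satisfies $\|P_\ell-P_\infty\|\le c^2\rho_\tau^{2\ell}$. The sequence decreases, because $\Psi$ preserves order and $P_1\le I$.

By (6), $P_\infty$ is the only fixed point of $\Psi$. By the form of (4), every non-negative fixed covariance equals $\mathsf C_0^{1/2}P\mathsf C_0^{1/2}$ for some fixed point $0\le P\le I$ of $\Psi$. This proves the assertions about covariances.

Write $H=H(P_\infty)$. The lemma gives $\|H^j\|\le c\rho_\tau^j$. The operators $-H$ and $\mathsf K(\mathsf C)\mathsf M$ are products of the same two factors in opposite orders, so they have the same spectral radius, which is less than one. The fixed point equations for $m$ and $\xi_\infty$ therefore have unique solutions, related by $m=m_0+\mathsf C_0^{1/2}\xi_\infty$.

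With $y=\hat M^*\Sigma(P_\infty)^{-1}(d-\hat M\xi_\infty)$, subtraction in (5) gives
$$
\xi_{\ell+1}-\xi_\infty=H(P_\ell)\big(\xi_\ell-\xi_\infty+(P_\ell-P_\infty)y\big).
$$
Using (6), we solve this recursion:
$$
\xi_\ell-\xi_\infty=\Pi_\ell(I)\Big(-\xi_\infty+(I-P_\infty)\sum_{j<\ell}(H^*)^jy\Big). \tag{7}
$$
The bracket is bounded, which proves the estimate for the means. Since $H(P_\ell)\to H$ in norm, $\limsup\|\Pi_\ell(I)\|^{1/\ell}$ is at most the spectral radius of $H$. Equations (6) and (7) then give the second form of the estimates.

For sharpness, take the scalars $\hat A=\sqrt{1+\tau^2}$, $\hat M=-\tau$ and $d\ne0$. Then $P_\infty=1/(1+\hat A)$, $H=\rho_\tau$, $\xi_\infty\neq0$ and $y=-\tau\xi_\infty/\hat A$. The bracket in (7) thus has modulus at least $|\xi_\infty|$. The differences $H(P_\ell)-H$ are summable, so $\rho_\tau^{-\ell}\Pi_\ell(I)$ has a positive limit. Now (6) and (7) give the exact orders. ∎

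## 4. The General Case

Subsection 4.1 proves convergence, and Subsection 4.2 states the quantitative result. Its proof uses properties of typical data (Subsection 4.3), moment bounds (Subsection 4.4) and a comparison of two paths (Subsection 4.5).

### 4.1. Convergence for Arbitrary Models

We use Jentzsch's theorem in the following form [18, Theorems V.5.2 and V.6.6]. A compact integral operator on $L^2(\mu_0)$ with an almost everywhere positive kernel has positive spectral radius $\lambda$. This is an algebraically simple eigenvalue with an almost everywhere positive eigenfunction, and all other eigenvalues have smaller modulus.

Under Assumptions 2.1 the theorem applies to $Q$ and to its adjoint $T$, since both are Hilbert–Schmidt. Let $\lambda$ be their spectral radius. Let $\rho_\star\lambda$ be the largest modulus of the remaining eigenvalues, or zero if there are none. Thus $\rho_\star<1$.

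**Proposition 4.1.** *Let Assumptions 2.1 hold and let $b\in\mathbb R^J$. Then $\Phi$ has a unique fixed point $\mu_\infty$. For every probability measure $\nu$ and every $\rho'\in(\rho_\star,1)$,*
$$
\sup_X\Big|\frac{d\Phi^\ell\nu}{d\mu_0}-\frac{d\mu_\infty}{d\mu_0}\Big|=O(\rho'^{\,\ell}).
$$

*Proof.* Let $Qh=\lambda h$ and $T\pi=\lambda\pi$ be the positive eigenfunctions. These equations provide bounded, everywhere positive versions, which we normalize by $\mu_0(\pi)=\mu_0(h\pi)=1$. Define
$$
R\varphi=\lambda^{-1}T\varphi-\mu_0(h\varphi)\pi .
$$
This operator is compact, has spectral radius $\rho_\star$, and satisfies $R\pi=0$. Its kernel is bounded, so it maps $L^1(\mu_0)$ boundedly into the bounded functions.

If $\varphi$ is the bounded positive density of $\Phi\nu$, then for $\ell\ge1$ the density of $\Phi^{\ell+1}\nu$ is
$$
\frac{\mu_0(h\varphi)\pi+R^\ell\varphi}{\mu_0(h\varphi)+\mu_0(R^\ell\varphi)} .
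$$
Since $\sup|R^\ell\varphi|=O(\rho'^{\,\ell})$, the claims follow with $\mu_\infty=\pi\mu_0$. ∎

In particular, $\mu_\ell(\varphi)$ converges geometrically for every $\varphi\in L^1(\mu_0)$. This argument does not show how far $\rho_\star$ is from one, or where $\mu_\infty$ puts its mass.

### 4.2. Rates and Accuracy Uniform in the Prior

Let the data be $b=F(u^\dagger)+\varepsilon$, with $u^\dagger\sim\mu_0$ and $\varepsilon\sim\mathcal N(0,\Gamma)$ independent. We measure the error of a distribution through the accurate model:
$$
\mathcal E(\nu)=\int_X|F(u)-F(u^\dagger)|_\Gamma^2\,\nu(du).
$$
For comparison, the exact posterior has expected error at most $4J$. Indeed, a posterior sample and $u^\dagger$ have the same joint law with $b$.

**Proposition 4.2.** *There is an absolute constant $C$ with the following property. Let Assumptions 2.2 hold, let $p\in(0,1)$, and put*
$$
n=J\log(2L)+\log(1/p),\qquad \rho=1-e^{-CL(L-1)n}.
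$$
*With probability at least $1-p$, both of the following statements hold.*

*(a) The rate and the limit satisfy*
$$
\rho_\star\le\rho,\qquad \mathcal E(\mu_\infty)\le CL^2n .
$$

*(b) Suppose in addition that a number $S\ge1$ is given with*
$$
\iint\exp\big(|f(u)-f(v)|^2_\Gamma/S^2\big)\,\mu_0(du)\mu_0(dv)\le2. \tag{8}
$$
*Set*
$$
\ell_0=\frac{\log S}{\log(1/\eta)}+CL^5\log\log(16S),
$$
*where the first term is zero if $\eta=0$. Then, for all $\ell\ge\ell_0$,*
$$
d_{\rm TV}(\mu_\ell,\mu_\infty)\le\rho^{\,\ell-\ell_0},\qquad \mathcal E(\mu_\ell)\le CL^4n .
$$

**Remark 4.3.** In Example 2.3 with $\delta\le1$, we obtain $\rho\le C'\delta\,(J+\log(1/p))$ with $C'$ absolute. The $O(\delta)$ rate of [6] therefore persists for nonlinear problems, with a constant independent of $f$.

In Example 2.4, $\rho$ is independent of $\gamma$. If $f$ is sub-Gaussian under the prior, we may take $S=O(1/\gamma)$. After
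$$
(1+o(1))\,\frac{\log(1/\gamma)}{\log(1/\eta)}
$$
iterations, every iterate satisfies $\int\|u-u^\dagger\|^2\mu_\ell(du)=O(\gamma^2)$. Ignoring the model error can instead leave a bias of order one, as it does for $f(u)=u$ and $M(u)=\eta u$.

For the proof we multiply the models and the data by $\Gamma^{-1/2}$, so that $\Gamma=I$. Constant factors in $K$ do not affect $\Phi$ or $\rho_\star$, so we take
$$
K=e^{-\Delta^2/2},\qquad\Delta(z,u)=|b-f(u)-M(z)|.
$$
From now on $C$ denotes an absolute constant that may change from line to line. Note that $n\ge J\log2$. Set
$$
\theta=1-\eta,\qquad r(u)=\frac{|f(u)-f(u^\dagger)|}{1+\delta},\qquad\sigma=|\varepsilon|+s(u^\dagger).
$$
Since $1+\delta=L\theta$, condition (1) gives
$$
r(u)\le\eta r(z)+s(z)+\sigma+\Delta(z,u), \tag{9}
$$
$$
\Delta(z,u)\le L\theta\big(r(u)+r(z)+s(z)+\sigma\big), \tag{10}
$$
$$
\big(|f(u)-f(u^\dagger)|+|M(u)-M(u^\dagger)|\big)^2\le6L^2\theta^2\big(r(u)^2+s(u)^2+\sigma^2\big). \tag{11}
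$$

### 4.3. The Prior Near a Typical Truth

Partition $\mathbb R^{2J}$ into half-open unit cubes, and put $G=(f,M)$. Let $E\subset X$ be the preimage under $G$ of the cube containing $G(u^\dagger)$, and let $w=\mu_0(E)$. Then $w>0$ almost surely.

The mass $w$ may tend to zero with the noise level. However, the prior mass that competes with it is typically of the same order, so $w$ will cancel from the rate. The cube-counting argument that shows this is familiar from distribution-free regression [10].

**Lemma 4.4.** *With probability at least $1-p$,*
$$
\sigma^2\le Cn,\qquad \mu_0\big(e^{-\theta^2r^2/48+s^2/4}\big)\le e^{Cn}w, \tag{12}
$$
*and, if (8) holds, also*
$$
\mu_0\big(e^{r^2/S^2}\big)\le10/p,\qquad\log(1/w)\le Cn\log(16S). \tag{13}
$$

*Proof.* Fix $u\in X$ and $a\in(0,1]$. The probability that $G(u^\dagger)$ lies in a given cube is exactly the value of $w$ on that event. Hence
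$$
\mathbb E\Big[w^{-1}e^{-a|G(u)-G(u^\dagger)|^2}\Big]\le\sum_{\text{cubes }q}\ \sup_{y\in q}e^{-a|G(u)-y|^2}\le\big(3+\sqrt{\pi/a}\big)^{2J}\le(25/a)^J .
$$
For $c\in(0,\frac12]$, take $a=c/(6L^2\theta^2)$ and integrate against $e^{s(u)^2}\mu_0(du)$. By (11) and Markov's inequality, with probability at least $1-p/5$,
$$
\mu_0\big(e^{-cr^2+s^2/2}\big)\le\frac{10}p\,e^{\sigma^2/2}\Big(\frac{150L^2}{c}\Big)^Jw. \tag{14}
$$

We have $\mathbb Ee^{|\varepsilon|^2/4}=2^{J/2}$ and $\mathbb Ee^{s(u^\dagger)^2}\le2$. Thus $\sigma^2\le Cn$ outside an event of probability $2p/5$. Taking $c=\theta^2/48$ in (14) gives (12).

By (8), the first bound in (13) fails with probability at most $p/5$. When it holds, Jensen's inequality gives $\mu_0(e^{-r^2/(2S^2)})\ge p/10$. The second bound then follows from (14) with $c=1/(2S^2)$. The exceptional probabilities sum to at most $p$. ∎

For the rest of Section 4 we fix $(u^\dagger,\varepsilon)$ in this event. Define
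$$
U=\frac{\theta^2r^2}{48}+\frac{s^2}8,\qquad V=\exp\Big(\frac{(1-\eta^2)r^2}{48}+\frac{s^2}4\Big),\qquad \lambda_0=w\,e^{-(\sigma+2\sqrt J)^2/2},
$$
and let $\tilde\mu=e^{\sigma^2/8-\theta^2r^2/48+s^2/4}\mu_0$. We will repeatedly use
$$
U\le\log V\le2U/\theta. \tag{15}
$$

**Lemma 4.5.** *We have $Q1_E\ge\lambda_01_E$, $\;\lambda\ge\lambda_0$ and $\tilde\mu(X)\le e^{Cn}\lambda_0$. Moreover,*
$$
K(z,u)V(u)\,\mu_0(du)\le V(z)e^{-U(z)}\,\tilde\mu(du), \tag{16}
$$
$$
K(z,u)\ge\exp\big(-CL^2(n+U(z)+\theta^2r(u)^2)\big), \tag{17}
$$
$$
Q^m1\ge\lambda_0^m\,e^{-CL^2(n+U)}\qquad(m\ge1). \tag{18}
$$

*Proof.* On $E\times E$ we have $\Delta\le\sigma+2\sqrt J$, so $Q1_E\ge\lambda_01_E$. Integration against $\mu_\infty$ gives $\lambda\ge\lambda_0$. The bound on $\tilde\mu(X)$ follows from (12).

By (9) and convexity of the square,
$$
r(u)^2\le\eta r(z)^2+\frac3\theta\big(s(z)^2+\sigma^2+\Delta^2\big).
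$$
Consequently,
$$
\frac{\Delta^2}2\ge\frac{\Delta^2}8\ge\frac\theta{24}\big(r(u)^2-\eta r(z)^2\big)-\frac{s(z)^2+\sigma^2}8 .
$$
This gives (16), because $1-\eta^2=2\theta-\theta^2=2\theta\eta+\theta^2$.

Inequality (17) follows from (10) and $\theta^2(r^2+s^2)\le48U$. Finally, $Q^m1\ge\lambda_0^{m-1}Q1_E$ and $r^2\le J$ on $E$, so (17) implies (18). ∎

### 4.4. Moment Bounds

Put $B(\nu)=\log\nu(V)$. By (15) and Jensen's inequality, $\nu(U)\le B(\nu)$. By (11),
$$
\mathcal E(\nu)\le CL^2\big(n+\theta B(\nu)\big). \tag{19}
$$

The normalizing constant in (2) may be small, so (16) does not directly control $B(\Phi\nu)$. As in [2, 12], we compare $V$ with the eigenfunction $h$. What we need is a comparison in which $w$ does not appear. Rescale $h$ so that $g=h/V$ has supremum one.

**Lemma 4.6.** *We have $e^{-CL^2(n+U)}\le g\le e^{Cn-U}$.*

*Proof.* By (16), $\lambda g\le e^{-U}\tilde\mu(g)$. This gives the upper bound. Taking the supremum also gives $\lambda\le\tilde\mu(g)$.

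For a sufficiently large absolute constant $t$,
$$
\tilde\mu(g1_{\{U>tn\}})\le e^{Cn-tn}\tilde\mu(X)\le\lambda/2 .
$$
Hence $\tilde\mu(g1_{\{U\le tn\}})\ge\lambda/2$. On $\{U\le tn\}$ we have $d\tilde\mu/d\mu_0\le e^{Cn}$. As $h\ge g$, it follows that
$$
\mu_0(h1_{\{U\le tn\}})\ge e^{-Cn}\lambda .
$$
Insert this and (17) into $\lambda h=Qh$ to get $h\ge e^{-CL^2(n+U)}$. Division by $V\le e^{2LU}$ finishes the proof. ∎

**Lemma 4.7.** *If $B(\nu)<\infty$, then for all $j\ge0$,*
$$
\theta B(\Phi^j\nu)\le CL^2\big(n+e^{-j/(CL^2)}B(\nu)\big). \tag{20}
$$
*Furthermore, $\theta B(\mu_\infty)\le Cn$.*

*Proof.* Let $D(\nu)=\log(\nu(V)/\nu(h))\ge0$. By Lemma 4.6, $e^{-U}\le e^ng^\kappa$ for some $\kappa=1/(CL^2)<1$. Hence (16) gives
$$
QV\le e^{Cn}\lambda\,e^{-U}V\le e^{Cn}\lambda\,V^{1-\kappa}h^\kappa . \tag{21}
$$
Since $Qh=\lambda h$, Hölder's inequality yields $D(\Phi\nu)\le Cn+(1-\kappa)D(\nu)$. Therefore
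$$
D(\Phi^j\nu)\le CL^2n+e^{-\kappa j}D(\nu).
$$
By Lemma 4.6 and (15), $e^{-CL^2(n+U)}\le h\le e^{Cn}V^{1-\theta/2}$. Jensen's inequality turns these bounds into
$$
\tfrac12\theta B(\nu)-Cn\le D(\nu)\le CL^2\big(n+B(\nu)\big),
$$
and (20) follows.

Apply (20) to a point mass, and let $j\to\infty$. Proposition 4.1 and Fatou's lemma show that $\mu_\infty(V)<\infty$. The first inequality in (21) now gives
$$
\mu_\infty(V)=\lambda^{-1}\mu_\infty(QV)\le e^{Cn}\mu_\infty(V)^{1-\theta/2},
$$
which is the last assertion. ∎

The prior itself may have $B(\mu_0)=\infty$. The next lemma deals with the first iterations.

**Lemma 4.8.** *Assume (8), and let $k$ be the least non-negative integer with $\eta^kS\le1$. Then $B(\mu_k)\le CLn\log^2(16S)$.*

*Proof.* For a path $z_0,\dots,z_k$, put $\Delta_j=\Delta(z_{j-1},z_j)$. Iteration of (9) gives
$$
r(z_k)\le\frac{r(z_0)}S+\frac\sigma\theta+\sum_{j=1}^k\eta^{k-j}\big(s(z_{j-1})+\Delta_j\big).
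$$
By the Cauchy–Schwarz inequality, the square of the sum is at most $2(1-\eta^2)^{-1}\sum_j(s(z_{j-1})^2+\Delta_j^2)$. It follows that
$$
V(z_k)\prod_{j=1}^kK(z_{j-1},z_j)\le\exp\Big(\frac{r(z_0)^2}{2S^2}+\frac{\sigma^2}\theta+\frac12\sum_{j=0}^ks(z_j)^2\Big).
$$
Integrate against $\mu_0^{\otimes(k+1)}$, using (13) and the Cauchy–Schwarz inequality in $z_0$. This gives
$$
\mu_0(Q^kV)\le2^{k+1}(10/p)\,e^{\sigma^2/\theta}.
$$
On the other hand, $\mu_0(Q^k1)\ge w\lambda_0^k\ge\lambda_0^{k+1}$. The claim follows from $\log(1/\lambda_0)\le Cn\log(16S)$, $\;k\le1+\theta^{-1}\log S$ and $\theta^{-1}\le L$. ∎

### 4.5. Comparison of Two Paths

We compare two independent paths and cancel the part of their joint weight that is unchanged when their continuations are exchanged. This adapts ideas from disagreement percolation [3] and from the product kernel method in filtering [11, 15].

**Lemma 4.9.** *Let $B(\nu),B(\nu')<\infty$ and $m\ge1$. Put $n_m=n+L^2\big(n+B(\nu)+B(\nu')\big)/m$. Then*
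$$
d_{\rm TV}(\Phi^m\nu,\Phi^m\nu')\le\big(1-e^{-CL(L-1)n_m}\big)^m .
$$

*Proof.* Let $\psi$ be bounded and antisymmetric on $X\times X$. Then $(Q\otimes Q)\psi$ has the same properties. For fixed $z,z'$, the function
$$
\min\{K(z,u)K(z',u'),\,K(z,u')K(z',u)\}
$$
is symmetric in $(u,u')$, so its product with $\psi$ has zero integral against $\mu_0\otimes\mu_0$. The ratio of the two terms in the minimum is $e^{\pm Z}$, where
$$
Z=\big|\langle f(u)-f(u'),\,M(z)-M(z')\rangle\big| .
$$
Subtracting the minimum from the kernel gives
$$
|(Q\otimes Q)\psi|(z,z')\le\iint K(z,u)K(z',u')\,(1-e^{-Z})\,|\psi(u,u')|\,\mu_0(du)\mu_0(du').
$$

Iterate this inequality from $\psi(u,u')=1_A(u)-1_A(u')$. Then integrate against $\nu\otimes\nu'$ and divide by $\nu(Q^m1)\nu'(Q^m1)$. We obtain
$$
d_{\rm TV}(\Phi^m\nu,\Phi^m\nu')\le\mathbb E\prod_{k=1}^m(1-e^{-Z_k})\le\mathbb E\big(1-e^{-\bar Z}\big)^m. \tag{22}
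$$
Here $(z_k)\sim\mathbb P^\nu_m$ and $(z_k')\sim\mathbb P^{\nu'}_m$ are independent, $Z_k$ is the value of $Z$ at the $k$th transition, and $\bar Z=m^{-1}\sum_kZ_k$. The second inequality uses the arithmetic–geometric mean inequality and concavity.

We next bound the $L^m$ norm of $\bar Z$. Multiply (16) along a path, and use $1/V(z_m)\le e^{-U(z_m)}$. Together with (18) and Jensen's inequality, this gives
$$
\mathbb E\exp\Big(\sum_{k=0}^mU(z_k)\Big)\le\frac{\nu(V)\,\tilde\mu(X)^m}{\nu(Q^m1)}\le e^{Cmn_m}.
$$
If $Y\ge0$ and $\mathbb Ee^Y\le e^x$, then $\mathbb E(Y-x)_+^m\le m!$, and so $\|Y\|_{L^m}\le x+m$. Hence $\|\sum_kU(z_k)\|_{L^m}\le Cmn_m$. The same bound holds for the second path.

Put $W_k=U(z_k)+U(z_k')$. The definition of $U$ and condition (1) give
$$
|f(z_k)-f(z_k')|\le CL\sqrt{W_k},\qquad|M(z_k)-M(z_k')|\le C(\eta L+\delta)\sqrt{W_k}.
$$
Since $\eta L+\delta=L-1$, we have $Z_k\le CL(L-1)(W_{k-1}+W_k)$. Therefore
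$$
x:=\|\bar Z\|_{L^m}\le CL(L-1)n_m .
$$
Finally, concavity gives $1-e^{-\bar Z}\le(1-e^{-x}-xe^{-x})+e^{-x}\bar Z$, with both coefficients non-negative. By Minkowski's inequality, $\|1-e^{-\bar Z}\|_{L^m}\le1-e^{-x}$. Substitution in (22) completes the proof. ∎

*Proof of Proposition 4.2.* (a) The bound on $\mathcal E(\mu_\infty)$ follows from (19) and Lemma 4.7.

For the rate, let $A$ be a set of positive prior mass on which $V$ is bounded. Apply Lemma 4.9 to $\nu=\mu_0(\,\cdot\mid A)$ and $\nu'=\mu_\infty$. For large $m$ we have $n_m\le2n$, so $d_{\rm TV}(\Phi^m\nu,\mu_\infty)\le\rho^m$. In the notation of Proposition 4.1, the numbers $c_m=\lambda^{-m}\mu_0(T^m1_A)$ are bounded, and thus
$$
\|\lambda^{-m}T^m1_A-c_m\pi\|_{L^1}=O(\rho^m).
$$
Applying $R$ gives $\|R^{m+1}1_A\|_{L^2}=O(\rho^m)$.

Suppose that $R$ had an eigenvalue $\zeta$ with $|\zeta|>\rho$. By compactness there would be a nonzero complex $\psi\in L^2$ with $\mu_0(\psi R\varphi)=\zeta\mu_0(\psi\varphi)$ for all $\varphi\in L^2$. The last estimate forces $\mu_0(\psi1_A)=0$ for every set $A$ as above. Since $V$ is everywhere finite, $\psi=0$, a contradiction. Hence $\rho_\star\le\rho$.

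(b) Take $k$ from Lemma 4.8, and put
$$
\ell_1=k+\big\lceil CL^2\log\big(L\log^2(16S)\big)\big\rceil .
$$
Applying (20) to $\nu=\mu_k$ gives $\theta B(\mu_\ell)\le CL^2n$ for all $\ell\ge\ell_1$. By (19), $\mathcal E(\mu_\ell)\le CL^4n$ for these $\ell$.

Moreover, $B(\mu_{\ell_1})+B(\mu_\infty)\le CL^3n$. For this pair of measures, $n_m\le Cn$ whenever $m\ge L^5$. Lemma 4.9 therefore gives
$$
d_{\rm TV}(\mu_\ell,\mu_\infty)\le\rho^{\,\ell-\ell_1}\qquad(\ell\ge\ell_1+L^5).
$$
Since $k\le1+\log S/\log(1/\eta)$, we have $\ell_1+L^5\le\ell_0$ when the constant in $\ell_0$ is large enough. ∎

## 5. Worst-Case Illustrations

For large $L$, Proposition 4.2 bounds the relaxation time $(1-\rho_\star)^{-1}$ by $e^{CL^2n}$. We now show that this bound and the bound on $\mathcal E(\mu_\infty)$ are optimal jointly in $L$, $J$ and $p$.

**Proposition 5.1.** *There are absolute constants $c>0$ and $L_0$ with the following property. Let $J\ge1$ and $0<p\le1/40$. Let $\eta\in[0,1)$ and $\delta\ge0$ be such that $L\ge L_0$. Then there is a problem on a finite set $X$, satisfying Assumptions 2.2 with these parameters, for which with probability greater than $p$,*
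$$
\rho_\star\ge1-e^{-cL^2n},\qquad\mathcal E(\mu_\infty)\ge cL^2n,
$$
*and*
$$
d_{\rm TV}(\mu_\ell,\mu_{\ell+1})\ge\tfrac14\qquad\text{for all }2\le\ell\le e^{cL^2n}.
$$

The construction has two incorrect regions of parameter space. Each explains the data once it is given the model error of the other, and the iteration alternates between them.

Let $N\ge1$ be an integer, let $0<q\le1/10$, and put $t=\sqrt{\log(N/q)}$. Suppose that
$$
t^2\ge300J,\qquad a\ge10t,\qquad0\le\eta\le\bar\eta\le1,\qquad(1-\bar\eta)a\le t/10. \tag{23}
$$
Let $\mathbf e\in\mathbb R^J$ be a unit vector. Let $\mathcal V\subset\mathbb R^J$ consist of $N$ points, at mutual distances at least $10t$, with $|v|\le a/100$ and $\langle v,\mathbf e\rangle\ge0$. Put $\chi=e^{-t^2/50}$, $\;\omega=\chi/(100N)$ and $\Gamma=I$. The space $X$ has the following $2N+2$ points.

| point | $f$ | $M$ | prior mass |
|---|---|---|---|
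| $o_v$, $v\in\mathcal V$ | $v/(1+\eta)$ | $\eta v/(1+\eta)$ | $q/N$ |
| $x_v$, $v\in\mathcal V$ | $a\mathbf e+v$ | $\bar\eta(a\mathbf e+v)$ | $\omega$ |
| $y$ | $-a\mathbf e$ | $-\bar\eta a\mathbf e$ | $\chi$ |
| $*$ | $4a\mathbf e$ | $0$ | $1-q-1.01\chi$ |

Write $X_0=\{o_v\}_{v\in\mathcal V}\cup\{*\}$ and $X_+=\{x_v\}_{v\in\mathcal V}$.

**Lemma 5.2.** *With probability at least $q/3$, all of the following hold:*

*(i) $d_{\rm TV}(\mu_\ell,\mu_{\ell+1})\ge1/4$ for $2\le\ell\le e^{a^2/10}$;*

*(ii) $\mu_\infty\{u:|F(u)-F(u^\dagger)|\ge a\}\ge1/2$;*

*(iii) $\rho_\star\ge1-e^{-a^2/20}$.*

*Proof.* With probability $q$ we have $u^\dagger=o_{v^\dagger}$ for some $v^\dagger\in\mathcal V$, and then $b=v^\dagger+\varepsilon$. Put
$$
c_1=(1-\bar\eta)a\mathbf e,\qquad c_2=(1-\bar\eta)(a\mathbf e+v^\dagger),
$$
so that $|c_1|\le|c_2|\le0.101t$. By Markov's inequality and symmetry, the event
$$
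|\varepsilon|\le t/10,\qquad\langle\varepsilon,c_1+c_2\rangle\ge0
$$
has conditional probability at least $1/3$. We work on this event.

*The alternating transitions.* Their weights are
$$
g_1(v)=K(y,x_v)=e^{-|\varepsilon-c_1+v^\dagger-v|^2/2},\qquad g_2(v)=K(x_v,y)=e^{-|\varepsilon+c_2+\bar\eta(v^\dagger-v)|^2/2}.
$$
We have $g_1(v^\dagger)\ge g_2(v^\dagger)\ge e^{-t^2/32}$. For $v\ne v^\dagger$, both weights are at most $e^{-40t^2}$, since $\bar\eta\ge0.99$. As $N\le e^{t^2}$, it follows that $\sum_vg_i(v)\le2g_i(v^\dagger)$.

Define $I_i=\omega\sum_vg_i(v)$, and define $\zeta>0$ by $\zeta^2=\chi\omega\sum_vg_1(v)g_2(v)$. Then
$$
\frac{I_1}{I_2}\ge\frac12,\qquad\frac{I_1I_2}{\zeta^2}\le\frac{4\omega}\chi\le\frac1{25},\qquad e^{-0.6t^2}\le\zeta\le\chi,\qquad \zeta^2\le\chi I_2. \tag{24}
$$

*The remaining transitions.* Regard $Q$ as a matrix, with the maximum absolute row sum as norm. Let $Q_0$ retain only the transitions from $y$ to $X_+$, from $X_+$ to $y$, and from $X_0$ to the points $o_v$. Every other transition has $\Delta\ge0.9a$, because $|b|\le a/50$. Hence $\|Q-Q_0\|\le e^{-a^2/4}$.

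The points $f(o_v)$ are at least $5t$ apart. Each row of $Q_0$ indexed by $X_0$ therefore has sum at most
$$
(q/N)(1+Ne^{-3t^2})\le2e^{-t^2}\le\zeta e^{-t^2/3}. \tag{25}
$$
Two steps of $Q_0$ from $y$ return to $y$ with weight $\zeta^2$. Since $\|Q_0\|\le1$, this and (25) give $\|Q_0^k\|\le\zeta^{k-2}$ for all $k\ge0$.

Expand $Q^\ell$ in products of $Q_0$ and $Q-Q_0$. Using $\zeta^{-1}\le e^{0.006a^2}$, we find for $\ell\le2e^{a^2/10}$ that
$$
\|Q^\ell-Q_0^\ell\|\le\zeta^{\ell-2}\big((1+\zeta^{-3}e^{-a^2/4})^\ell-1\big)\le2\ell\zeta^{\ell-5}e^{-a^2/4}\le\zeta^\ell e^{-10t^2}. \tag{26}
$$

*Proof of (i).* Let $\alpha_\ell$ and $\beta_\ell$ be the masses of $X_+$ and $y$ under $\mu_0Q_0^\ell$. Then
$$
\beta_0=\chi,\qquad\beta_1=\chi I_2,\qquad\beta_{\ell+2}=\zeta^2\beta_\ell,\qquad\alpha_{\ell+1}=I_1\beta_\ell .
$$
By (24), $\beta_\ell\ge\zeta^{\ell+1}$. The ratio $\alpha_\ell/\beta_\ell$ equals $I_1/I_2\ge1/2$ for odd $\ell$, and $I_1I_2/\zeta^2\le1/25$ for even $\ell\ge2$.

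For $\ell\ge2$, the mass of $X_0$ under $\mu_0Q_0^\ell$ is at most $\zeta^\ell e^{-2t^2/3}\le e^{-20}\beta_\ell$. The error in (26) is also at most $e^{-20}\beta_\ell$. So, for $2\le\ell\le2e^{a^2/10}$, we have $\mu_\ell(X_+)\ge0.3$ when $\ell$ is odd and $\mu_\ell(X_+)\le0.05$ when $\ell$ is even.

*Proof of (ii).* Since $Q^2(y,y)\ge\zeta^2$, we have $\lambda\ge\zeta$. The eigenvalue equation and (25) give
$$
\lambda\mu_\infty(X_0)\le\zeta e^{-t^2/3}+e^{-a^2/4}\le\lambda/2 .
$$
Every $u\notin X_0$ satisfies $|F(u)-F(u^\dagger)|\ge a$.

*Proof of (iii).* Choose an odd $\ell\in[e^{a^2/10},2e^{a^2/10}]$. The diagonal of $Q_0^\ell$ vanishes outside $X_0$, and $|X|\le e^{t^2}$. Thus (25) and (26) imply
$$
\operatorname{tr}Q^\ell\le e^{t^2}\zeta^\ell\big(e^{-\ell t^2/3}+e^{-10t^2}\big)\le\lambda^\ell/2 .
$$
On the other hand, $\operatorname{tr}Q^\ell\ge\lambda^\ell(1-e^{t^2}\rho_\star^\ell)$. Hence
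$$
\rho_\star\ge e^{-(t^2+\log2)/\ell}\ge1-2t^2e^{-a^2/10}\ge1-e^{-a^2/20}. \qquad∎
$$

*Proof of Proposition 5.1.* Choose
$$
q=4p,\qquad N=\lceil L^{J/2}\rceil,\qquad a=Lt/10,\qquad\bar\eta=1-1/L.
$$
For sufficiently large $L_0$, condition (23) holds and $t^2\ge n/4$.

By comparison of volumes, a ball of radius $10tN^{1/J}$ contains $N$ points at mutual distances at least $10t$. Center the ball at $10tN^{1/J}\mathbf e$. Its points then satisfy $\langle v,\mathbf e\rangle\ge0$ and $|v|\le40t\sqrt L\le a/100$, again for large $L_0$. This provides $\mathcal V$.

Let $s=0$ on $X_0$ and $s=t/9$ elsewhere. Then
$$
\mu_0(e^{s^2})\le1+1.01\,e^{t^2/81-t^2/50}\le2.
$$
Since $(\bar\eta-\eta)a=\delta t/10$, we have $|M(u)-\eta f(u)|\le\delta s(u)$ for $u\ne*$. This proves (1) for pairs not involving $*$. For the other pairs, use also $M(*)=0$ and $|f(u)|\le|f(u)-f(*)|$ for $u\neq*$.

Lemma 5.2 now gives the result, because $a^2\ge L^2n/400$ and $q/3>p$. ∎

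**Remark 5.3 (The threshold $\eta=1$).** In Lemma 5.2 take $J=N=1$, $\mathcal V=\{0\}$, $q=e^{-300}$, $\eta=\bar\eta=1$ and $a=1/\gamma$. After multiplication by $\gamma$, this is a fixed problem on four points, with
$$
f=(0,1,-1,4),\qquad M=(0,1,-1,0),
$$
and noise $\mathcal N(0,\gamma^2)$. It satisfies (1) with $\eta=1$ and $\delta=0$. For all small $\gamma$, with probability at least $q/3$, the iteration oscillates for $e^{1/(10\gamma^2)}$ steps. On the same event, at least half the mass of $\mu_\infty$ lies where $|F(u)-F(u^\dagger)|\ge1$. Thus the noise-independent rate and the $O(\gamma)$ accuracy, which hold for $\delta=0$ and every $\eta<1$, both fail at $\eta=1$.

**Remark 5.4 (The transient).** Let $f(u)=u$, $M(u)=\eta u$, $\mu_0=\mathcal N(0,1)$ and $\Gamma=\gamma^2$, with $0<\eta<1$. The variances satisfy
$$
\mathsf C_{\ell+1}^{-1}=1+(\gamma^2+\eta^2\mathsf C_\ell)^{-1}\le1+\eta^{-2}\mathsf C_\ell^{-1}.
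$$
Hence $\mathcal E(\mu_\ell)\ge(1-\eta^2)\eta^{2\ell}/\gamma^2$. A bounded error requires at least $\log(1/\gamma)/\log(1/\eta)-O(1)$ iterations. Here $S$ can be taken of order $1/\gamma$, so the leading term of $\ell_0$ is optimal, including its constant.

## 6. Conclusions

Geometric convergence of the iteration of [6] requires neither linearity, nor Gaussian distributions, nor a small model error. For Gaussian noise and typical data, the models and the prior enter the bounds on its rate and limiting error only through $L$. For large $L$, both the logarithm of the worst-case relaxation time and the worst-case error of the limit have order $L^2\big(J\log L+\log(1/p)\big)$. When the model error is a strict contraction relative to the approximate model, the limit has the same order of accuracy in the noise level as the exact posterior.

We have not optimized the absolute constants, and the lower bounds concern large $L$. For $L$ near one, we do not know whether the factor $n$ in $\rho=O((L-1)n)$ is necessary. Our results concern the exact iteration, and extending them to its particle approximations with the same uniformity is a separate problem.
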